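\documentclass[a4paper,10pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}

\title{\bf Persistent reversals and iterated-logarithm relaxation in a kinetic opinion game with two camps of convictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We show that the exponential relaxation of the mean opinion, known for the two-strategy kinetic opinion game of Albi, Piu and Reynolds with constant payoffs, does not extend to their quadratic state-dependent payoffs. We consider convictions in two narrow opposite camps, mixed strategies initially close to pure compromise, a suitably off-center initial mean opinion, and positive noise below an explicit level. The population then tends to pure compromise, while vanishing stubborn minorities pull the mean opinion back and forth. If the cost of stubbornness is below an explicit threshold, the mean opinion does not converge and reverses $\log^*t+\mathcal O(1)$ times up to time $t$, where $\log^*$ is the iterated logarithm. When the convictions take exactly two values we obtain the limiting amplitude and describe the transition. At the threshold the amplitude decays like an explicit multiple of $1/\log^*t$. At a small distance $\delta$ above it, the relaxation time is a tower of exponentials whose height is asymptotic to an explicit multiple of $\delta^{-1/2}$.
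\end{abstract}

\section{Introduction}

Kinetic models of opinion formation describe a large population through the distribution of its opinions \cite{Toscani}. Their predictions are usually read from the stationary states, which is justified when solutions approach these states in a reasonable time. For agents with fixed behavioral parameters, relaxation has been obtained by entropy methods \cite{FPTT}. When opinions are also anchored to private beliefs, in the spirit of \cite{FJ}, exponential convergence is known under contraction assumptions \cite{ZM}.

Albi, Piu and Reynolds \cite{APR} recently made the behavioral parameter adaptive. An agent has an opinion, a fixed conviction and a mixed strategy. The strategy weighs compromise against stubbornness and follows the replicator rule \cite{TJ}. For constant payoffs they solve the strategy dynamics by the projective flow of \cite{LS}. It follows that, when compromise dominates and the initial strategies stay away from pure stubbornness, the mean opinion converges exponentially \cite[Section~5.1]{APR}. For a family of quadratic state-dependent payoffs they list candidate stationary states, among them a line of pure compromise states indexed by the mean opinion \cite[Section~5.2]{APR}. The long-time behavior is left open there. We ask whether the constant-payoff conclusion survives in what looks like the simplest case: if the whole population tends to compromise, does its mean opinion converge, and how fast?

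We answer this question when the convictions form two narrow camps around $\pm w$, the strategies start close to pure compromise, and the initial mean opinion leans far enough to one side. The relevant parameter is the cost $c$ of being stubborn against a compromiser, which we assume to exceed an explicit multiple of the noise variance. There is an explicit threshold $c_*$. For $c<c_*$ the solution approaches the line of stationary states but travels back and forth along it forever, and the $n$-th reversal occurs at a time that is a tower of $n+\mathcal O(1)$ exponentials.

If the convictions are exactly $\pm w$, the asymptotics are sharp. For $c<c_*$ the limiting amplitude solves a scalar equation. For $c=c_*$ the mean opinion $m(t)$ does converge, with
\[
\sup_{r\ge t}|m(r)|\sim\frac{3w}{(1+\kappa)\log^*t}.
\]
Here $\kappa\ge0$ depends only on the noise, and $\log^*t$ is the number of logarithms needed to bring $t$ down to at most $1$. As $c\downarrow c_*$, the relaxation time is a tower whose height grows like $(c-c_*)^{-1/2}$, and we compute the constant. Hence no convergence rate given by a fixed number of logarithms can hold for this model, even among the solutions that converge to pure compromise. The results hold for all positive payoff weights, for every ratio of the two time scales, and for both diffusion coefficients used in the simulations of \cite{APR}.

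The mechanism is the following. Stubbornness pays only for agents whose conviction is far from the mean opinion. Noise lets a very small fraction of the distant camp become stubborn, and this fraction drags everybody else in a time inversely proportional to its mass. It remains stubborn until its accumulated payoff advantage is spent, so the mean opinion overshoots. Meanwhile the stubborn fraction of the other camp has become exponentially small in the elapsed time. It is still positive, and now it takes over.

Several ingredients have precedents. The overshoot obeys an entry--exit relation, a classical object in slow--fast systems \cite{DMS}, which Hsu and Ruan \cite{HR} used to construct periodic orbits in eco-evolutionary models. Here the small parameter is produced by the solution and shrinks at each passage. The closest non-convergence result we know is that of Park and Pego \cite{PP}, who arrange the data of a nonlocal gradient flow so that ever smaller masses change phase in turn. In our case such masses are generated by the dynamics and no tuning is needed. It is also known that noise can create periodic solutions of mean-field equations \cite{Scheutzow}, that permanently stubborn agents sustain fluctuations in finite networks \cite{ACFO}, and that exponentially small tails can govern models of adaptive dynamics \cite{PG}. Sojourn times grow geometrically near attracting hyperbolic heteroclinic cycles \cite{Gaunersdorfer}, and like iterated exponentials near planar polycycles with a saddle-node \cite{Kleptsyn}. We are not aware of an earlier kinetic or opinion model with a proved relaxation law of iterated-logarithm type.

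The main difficulty is that the driving minority is a large-deviation event whose probability we cannot compute. All errors must therefore be small relative to an unknown mass. We use a bounded supermartingale to show that this mass stays almost constant during a reversal, so that it cancels from the entry--exit relation. The supermartingale adapts the averaged Lyapunov functions of stochastic persistence theory \cite{SBA,HN}. Our statements concern the kinetic equation. They do not cover finite populations or convictions spread over the whole opinion interval.

Section~\ref{sec:model} recalls the model and introduces the entry--exit map. Section~\ref{sec:agent} contains the estimates for a single agent, and Section~\ref{sec:reversal} describes one reversal. The main result is stated and proved in Section~\ref{sec:regimes}, and Section~\ref{sec:conclusions} lists some open questions.

\section{Kinetic model and averaged payoff gains}\label{sec:model}

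Let $I=[-1,1]$. An agent has an opinion $v\in I$, a conviction $u\in I$ and a compromise frequency $s\in[0,1]$. The model of \cite[Section~5.2]{APR} for their joint law is
\begin{equation}\label{eq:VFP}
\partial_tf=-\frac1{\tau_v}\partial_v\Bigl(\bigl(sm+(1-s)u-v\bigr)f-\frac{\nu^2}2\partial_v\bigl(D(v)^2f\bigr)\Bigr)-\frac1{\tau_\sigma}\partial_s\bigl(s(1-s)\mathcal Gf\bigr),
\end{equation}
with payoff gain
\[
\mathcal G=a(v-u)^2-b(v-m)^2-b\Sigma+c(1-\mu)-c'\mu .
\]
Here $m(t)$ and $\Sigma(t)$ are the mean and the variance of $v$, and $\mu(t)=\int(1-s)f$ is the mean stubbornness. The costs $c$ and $c'$ are called $c_{SC}$ and $c_{CS}$ in \cite{APR}. Throughout we assume
\begin{equation}\label{eq:standing}
a,b,\nu,\tau_v,\tau_\sigma>0,\qquad c'\ge0,\qquad c>b\nu^2,\qquad D(v)=\sqrt{1-v^2}\ \text{ or }\ D(v)=1-v^2 .
\end{equation}
A \emph{solution} is a narrowly continuous curve of probability measures on $I\times[0,1]\times I$ that satisfies \eqref{eq:VFP} weakly against all smooth test functions. This encodes the zero-flux conditions. The equation is invariant under time shifts and under the reflection $(v,u)\mapsto(-v,-u)$.

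\paragraph{Initial data.}
Fix $w\in(0,1)$ and $\alpha_0\in(0,w]$. For $\ell\ge0$ and $\eta>0$, let $\mathcal D(\ell,\eta)$ be the set of probability measures $f_0$ that give positive mass to both $\{u>0\}$ and $\{u<0\}$ and satisfy
\[
\bigl||u|-w\bigr|\le\ell\ \text{ and }\ 0<s<1\quad f_0\text{-a.e.},\qquad \int v\,f_0=-\alpha_0,\qquad \int\frac{1-s}s\,f_0\le\eta .
\]
The sizes of the camps and all correlations are arbitrary. For $\ell>0$ the class contains smooth densities supported away from $s=0$.

\subsection{Pure compromise states}

For $|\lambda|<1$ let $p_\lambda$ be the Gibbs probability density
\[
p_\lambda(v)\propto\frac1{D(v)^2}\exp\Bigl(\frac2{\nu^2}\int_0^v\frac{\lambda-z}{D(z)^2}\,\dd z\Bigr).
\]
It is invariant for the opinion dynamics with fixed attraction center $\lambda$. Its mean is $\lambda$, and we call its variance $Q(\lambda)$. In the stationary state $f^C_m$ all agents have $s=1$, and $v$ has density $p_m$ and is independent of $u$. The gain in this state is
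\[
\Gamma(v,u,m)=a(v-u)^2-b(v-m)^2+c-bQ(m).
\]
The opinion of a compromiser has density $p_m$ and that of a stubborn agent has density $p_u$. Their averaged gains are
\begin{align*}
\Lambda_C(u,m)&:=\int_I\Gamma\,p_m\,\dd v=c+a(u-m)^2+(a-2b)Q(m),\\
\Lambda_S(u,m)&:=\int_I\Gamma\,p_u\,\dd v=c-b(u-m)^2+(a-b)Q(u)-bQ(m).
\end{align*}
We put $\Lambda(m):=\Lambda_S(w,m)$ and
\[
c_*:=bw^2+bQ(0)+(b-a)Q(w),\qquad \delta:=c-c_*=\Lambda(0),\qquad \kappa:=-\tfrac12Q''(0).
\]
For $D=\sqrt{1-v^2}$ one has $Q(\lambda)=\kappa(1-\lambda^2)$ and $\kappa=\nu^2/(2+\nu^2)$.

\begin{lemma}[Averaged gains]\label{lem:gains}
The function $Q$ is even and analytic, $Q\le\nu^2/2$, and $-2\lambda\le Q'(\lambda)\le0$ for $\lambda\ge0$. Consequently $\kappa\ge0$, $\Lambda_S(-w,m)=\Lambda(-m)$, and
\begin{equation}\label{eq:signs}
\Lambda_C\ge c-b\nu^2,\qquad \Lambda(w)\ge c-b\nu^2,\qquad \Lambda'(m)\ge b(w-m)\quad\text{for }|m|\le w .
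\end{equation}
\end{lemma}

\begin{proof}
We have $p_\lambda\propto p_0\e^{\lambda h}$, where $h(v)=2\nu^{-2}\int_0^vD^{-2}$ is odd and increasing. So $Q$ is even and analytic. Testing the stationary equation with $(v-\lambda)^2$ gives $2Q(\lambda)=\nu^2\int D^2p_\lambda\le\nu^2$.

Under $p_\lambda$ the density of $|v|$ is proportional to $p_0\cosh(\lambda h)$. For $0\le\lambda<\lambda'$ the ratio $\cosh(\lambda'h)/\cosh(\lambda h)$ increases with $h\ge0$, so $|v|$ is stochastically increasing in $\lambda\ge0$. Hence $Q(\lambda)=\frac{\nu^2}2\int D^2p_\lambda$ is nonincreasing and $Q(\lambda)+\lambda^2=\int v^2p_\lambda$ is nondecreasing on $[0,1)$. Finally, $\Lambda'(m)=2b(w-m)-bQ'(m)$ is at least $2b(w-m)$ for $m\ge0$ and at least $2bw$ for $m\le0$.
\end{proof}

\paragraph{Conventions.}
We measure time in units of $\tau_v$ and multiply $a,b,c,c'$ by $\tau_v/\tau_\sigma$. This reduces the proofs to $\tau_v=\tau_\sigma=1$ and does not affect the statement of Theorem~\ref{thm:main}. The constants $C,C_0,C_1,\ldots\ge1$, and those implied by $\mathcal O(\cdot)$, depend only on the parameters in \eqref{eq:standing} and on $w$, unless stated otherwise. They are uniform for $c$ in compact subsets of $(b\nu^2,\infty)$. The value of $C$ may change at each occurrence.

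\subsection{The entry--exit map}

Suppose that only a fixed mass $\omega$ of agents with conviction $w$ is stubborn. In the time $\tau=\omega t$, a mean opinion starting at $-\alpha$ then follows $\bar m$, and the time average of the gain of these agents is $\bar\Lambda$, where
\[
\bar m(\tau):=w-(w+\alpha)\e^{-\tau},\qquad \bar\Lambda(\tau):=\int_0^1\Lambda(\bar m(z\tau))\,\dd z .
\]
One expects them to return to compromise when $\bar\Lambda$ vanishes.

\begin{lemma}[Entry--exit map]\label{lem:F}
Let $\alpha\in[0,w]$ and $\Lambda(-\alpha)<0$. Then $\bar\Lambda$ has a unique zero $\tau_*>0$, with $\tau_*\le C$ and $1/C\le\bar\Lambda'\le C$ on $[0,\tau_*+1]$. The point $F(\alpha):=\bar m(\tau_*)$ is the unique solution in $(-\alpha,w)$ of
\begin{equation}\label{eq:F}
\int_{-\alpha}^{F(\alpha)}\frac{\Lambda(m)}{w-m}\,\dd m=0 .
\end{equation}
The map $F$ is continuous, increasing in $\alpha$ and decreasing in $c$. It satisfies $\Lambda(F(\alpha))>0$ and $F(\alpha)\le w-1/C$. If $\delta\ge0$, then $F(\alpha)<\alpha$. If $\delta<0$, then $F$ has exactly one fixed point $A$ in $[0,w]$, namely the unique zero in $(0,w)$ of
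\begin{equation}\label{eq:Psi}
\Psi(\alpha):=\int_{-\alpha}^{\alpha}\frac{\Lambda(m)}{w-m}\,\dd m=2w\int_0^\alpha\frac{\delta+b\bigl(m^2+Q(0)-Q(m)\bigr)}{w^2-m^2}\,\dd m .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:signs}, $bw^2\e^{-2\tau}\le(\Lambda\circ\bar m)'\le C$, and hence $\frac12bw^2\e^{-2\tau}\le\bar\Lambda'\le C$. Also $\bar\Lambda(0)<0$ and $\bar\Lambda(\tau)\ge\Lambda(w)-C/\tau$. This gives the claims on $\tau_*$ and the two inequalities for $F$. Raising $c$ raises $\bar\Lambda$ and lowers $\tau_*$. The substitution $m=\bar m(\tau)$ gives \eqref{eq:F}, and implicit differentiation gives $F'>0$.

Adding the integrands at $m$ and $-m$ proves the identity in \eqref{eq:Psi}. For $0<\alpha<w$, the sign of $\alpha-F(\alpha)$ is that of $\Psi(\alpha)$. The last numerator in \eqref{eq:Psi} increases strictly on $[0,w]$, from $\delta$ to $\Lambda(w)>0$. Thus $\Psi>0$ if $\delta\ge0$. If $\delta<0$, then $\Psi$ first decreases from $0$ and then increases to $+\infty$. The endpoints are not fixed, since $F(0)>0$ and $F(w)<w$.
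\end{proof}

\section{Microscopic dynamics near pure compromise}\label{sec:agent}

We use the superposition principle \cite{Figalli,Trevisan}: a narrowly continuous probability solution of a linear Fokker--Planck equation on $\mathbb R^d$ with bounded Borel coefficients is the family of time marginals of a solution of the corresponding martingale problem. Regard $m,\Sigma,\mu$ as given functions of time, and suppose that $0<s<1$ initially. Then $f(t)$ is the law of a process $(V_t,S_t,U)$, adapted to a filtration $(\cF_t)$ with a Brownian motion $W$, such that
\begin{equation}\label{eq:SDE}
\begin{aligned}
\dd V_t&=(\lambda_t-V_t)\,\dd t+\nu D(V_t)\,\dd W_t,&\qquad \lambda_t&:=S_tm(t)+(1-S_t)U,\\
\dot X_t&=\Gamma(V_t,U,m(t))+\xi(t),& X_t&:=\log\frac{S_t}{1-S_t}.
\end{aligned}
\end{equation}
Here $\xi=-(c+c')\mu-b(\Sigma-Q(m))$, and $|\dot X|\le C_0$. Conversely, since $D$ is $\frac12$-H\"older, the Yamada--Watanabe theorem \cite{YW} and the usual fixed point on $(m,\Sigma,\mu)$ provide a solution for every initial law.

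In this section and the next we assume $|m(0)|\le w$ and $||U|-w|\le\ell\le\frac12\min\{w,1-w\}$. We write $\mu_\pm(t)=\E[1-S_t;\pm U>0]$. Taking expectations in \eqref{eq:SDE} gives
\begin{equation}\label{eq:mean}
\dot m=\E[(1-S)(U-m)]=\mu_+(w-m)+\mathcal O(\ell\mu_++\mu_-),\qquad |\dot m|\le2\mu .
\end{equation}
In particular $U$, $m$ and $\lambda_t$ stay in $[-\bar w,\bar w]$, where $\bar w=(1+w)/2$. On this range $\Gamma$, $\Lambda_C$ and $\Lambda_S$ are Lipschitz.

\subsection{Typical and rare fluctuations}

\begin{lemma}[Averaging]\label{lem:avg}
If $\mu\le\bar\mu$ on $[0,r]$, then $|\xi(r)|\le C(\e^{-r}+\bar\mu)$. Moreover, let $B\ge1$ and $L_B:=(C_0+1)B$, and suppose that $\mu\le B^{-2}$ on $[0,t+B]$. Then
\[
\Bigl|\E[X_{t+B}-X_t\mid\cF_t]-\int_t^{t+B}\Lambda_C(U,m(r))\,\dd r\Bigr|\le C_1\qquad\text{on }\{X_t\ge L_B\}.
\]
The same bound holds with $\Lambda_S$ on $\{X_t\le-L_B\}$.
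\end{lemma}

\begin{proof}
Let $\lambda\in[-\bar w,\bar w]$ be $\cF_t$-measurable. From time $t$ on, let $\widetilde V$ solve the opinion equation with center $\lambda$ and the same $W$, started from a fresh sample of $p_\lambda$. Given $\cF_t$, each $\widetilde V_r$ has density $p_\lambda$. As $D$ is $\frac12$-H\"older, $V-\widetilde V$ has no local time at $0$. Tanaka's formula yields
\begin{equation}\label{eq:contract}
\E\bigl[|V_r-\widetilde V_r|\mid\cF_t\bigr]\le2\e^{-(r-t)}+\int_t^r\e^{-(r-z)}\,\E\bigl[|\lambda_z-\lambda|\mid\cF_t\bigr]\dd z .
\end{equation}
For the first claim take $t=0$ and $\lambda=m(r)$, and use $\E|\lambda_z-m(r)|\le2\bar\mu(1+r-z)$.

For the second, $m$ varies by at most $2/B$ on $[t,t+B]$. If $X_t\ge L_B$, then $1-S\le\e^{-B}$ on this interval and we take $\lambda=m(t)$. If $X_t\le-L_B$, then $S\le\e^{-B}$ and we take $\lambda=U$. In both cases $|\lambda_z-\lambda|\le4/B$, so the integral of \eqref{eq:contract} over $[t,t+B]$ is at most $6$. The integral of $|\xi|$ is at most $C$, and the Lipschitz bounds conclude the proof.
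\end{proof}

\begin{lemma}[Rare excursions]\label{lem:push}
There are constants $\mu_0>0$ and $C_2$ such that the following holds whenever $h\ge2$ and $\mu\le\mu_0$ on $[0,t+h]$.
\begin{itemize}
\item[(i)] $\PP(X_{t+h}-X_t\ge h/C_2-C_2\mid\cF_t)\ge\e^{-C_2h}$.
\item[(ii)] Let $\alpha\in[0,w]$, $\Lambda(-\alpha)\le0$, $\ell\le\mu_0$ and $|m+\alpha|\le\mu_0$ on $[t,t+h]$. Then, on $\{U>0\}$,
\[
\PP(X_{t+h}-X_t\le-h/C_2+C_2\mid\cF_t)\ge\e^{-C_2h}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
\textit{Step 1: Steering the opinion.}
Let $\rho>0$, and let $y$ be a deterministic $2$-Lipschitz path with $|y|\le1-2\rho$. We claim that
\begin{equation}\label{eq:tube}
\PP\bigl(|V-y|\le\rho\text{ on }[t+2,t+h]\mid\cF_t\bigr)\ge\e^{-C_\rho h}.
\end{equation}
The drift of $1-V^2$ is at least $2(1-\bar w)-(2+\nu^2)(1-V^2)$. Hence $\E[1-V_{t+1}^2\mid\cF_t]\ge8\rho_1$ for a constant $\rho_1>0$, and $|V_{t+1}|\le1-2\rho_1$ with conditional probability at least $4\rho_1$. We may assume $\rho\le\rho_1$.

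On this event let $\tilde y$ join $V_{t+1}$ linearly to $y(t+2)$ during $[t+1,t+2]$, and then follow $y$. Put $H=\rho^2-(V-\tilde y)^2$. While $H>0$, the drift of $V-\tilde y$ is bounded by $4$, and $\rho\le D(V)\le1$. By It\^o's formula the drift of $H^2$ is at least
\[
\nu^2D(V)^2(4\rho^2-6H)-16\rho H\ge4\nu^2\rho^4-(6\nu^2+16)H\ge-C'_\rho H^2 .
\]
So $\e^{C'_\rho r}H_r^2$, stopped when $H$ vanishes, is a submartingale. Since $H$ starts at its maximum $\rho^2$, it stays positive up to time $t+h$ with probability at least $\e^{-C'_\rho h}$. This proves \eqref{eq:tube}.

\medskip\noindent\textit{Step 2: Choice of the path.}
We have $\Gamma(m,u,m)\ge c-b\nu^2/2\ge c/2$. Thus $\Gamma(v,u,m)\ge c/4$ for $|v-m|\le\rho$, if $\rho$ is a small constant. Take $y=m$ in \eqref{eq:tube}. Since $\int_t^{t+h}|\xi|\le C+C\mu_0h$, we obtain (i) for small $\mu_0$.

For (ii), the function $\Gamma(\cdot,w,-\alpha)$ has mean $\Lambda(-\alpha)\le0$ under $p_w$. It is at least $c/4$ on an interval of fixed length, whose $p_w$-mass is at least $1/C$. Its minimum is therefore at most $-1/C$. By Lipschitz continuity, for small $\rho$ and $\mu_0$ there is a point $y$ with $|y|\le1-2\rho$ such that $\Gamma(v,U,m)\le-1/C$ whenever $|v-y|\le\rho$ and $U>0$. Apply \eqref{eq:tube} to this constant path.
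\end{proof}

\subsection{A supermartingale for the stubborn mass}

Fix an integer $B_0$ with $(c-b\nu^2)B_0\ge C_1+1$. Set $\bar x=L_{B_0}$, $\theta=(C_0B_0)^{-2}$ and
\[
\phi(x):=\min\{1,\e^{-\theta(x-\bar x)}\},\qquad \Phi(t):=\E\phi(X_t),\qquad\Phi_\pm(t):=\E[\phi(X_t);\pm U>0].
\]
Since $1-S\le\phi(X)$, we have $\mu_\pm\le\Phi_\pm$.

\begin{proposition}[Stability of compromise]\label{prop:super}
Suppose that $\e\Phi(0)\le\min\{\mu_0,B_0^{-2}\}$. Then, for all $r\ge t\ge0$,
\begin{equation}\label{eq:super}
\E[\phi(X_{t+B_0})\mid\cF_t]\le\phi(X_t),\qquad \E[\phi(X_r)\mid\cF_t]\le\e\,\phi(X_t).
\end{equation}
In particular $\mu\le\e\Phi(0)$ at all times. Moreover, if $L\ge1$ and $h\ge C_3L$ is a multiple of $B_0$, then
\begin{equation}\label{eq:strict}
\E[\phi(X_{t+h})\mid\cF_t]\le\bigl(1-\e^{-C_3h}\mathbf 1_{\{X_t\ge-L\}}\bigr)\phi(X_t).
\end{equation}
\end{proposition}

\begin{proof}
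Assume first that $\mu\le B_0^{-2}$ on $[0,t+B_0]$. If $X_t<\bar x$, the first inequality is trivial. If $X_t\ge\bar x$, the increment $X_{t+B_0}-X_t$ is bounded by $C_0B_0$, and its conditional mean is at least $1$ by Lemma~\ref{lem:avg} and \eqref{eq:signs}. Hoeffding's lemma gives
\begin{equation}\label{eq:gain}
\E[\phi(X_{t+B_0})\mid\cF_t]\le\e^{-\theta+\theta^2C_0^2B_0^2/2}\phi(X_t)=\e^{-\theta/2}\phi(X_t).
\end{equation}
Along every path, $\phi(X)$ changes by a factor at most $\e$ in time $B_0$. By induction on $j$, we get $\Phi(jB_0)\le\Phi(0)$ and $\mu\le\e\Phi(0)$ on $[0,(j+1)B_0]$. So the assumption always holds, and \eqref{eq:super} follows.

For $X_t<-L$, \eqref{eq:strict} is trivial. For $X_t\ge\bar x$ it follows from \eqref{eq:gain} and \eqref{eq:super}. In the remaining case $\phi(X_t)=1$. If $C_3$ is large, Lemma~\ref{lem:push}(i) shows that $\phi(X_{t+h})\le\frac12$ with conditional probability at least $\e^{-C_2h}\ge2\e^{-C_3h}$.
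\end{proof}

\subsection{Release and retention}

We call a law \emph{$T$-quiet} if $\E\phi(X)\le1/T$ and $\E\e^{-X}\le\e^{\sqrt T}$. The second condition makes the initial log-odds negligible on the time scale $T$. We work with an accuracy $\eps>0$ and the hypothesis
\begin{equation}\label{eq:Q}
\ell\le\eps,\qquad T\ge\exp(\eps^{-5}),\qquad f_0\text{ is $T$-quiet}.\tag{Q}
\end{equation}
It is always understood that $\eps$ is smaller than a suitable constant. Then Proposition~\ref{prop:super} applies, $\mu\le\e/T$, and any factor $\exp(C\eps^{-4})$ is at most $T^{1/20}$.

\begin{proposition}[Release and retention]\label{prop:rr}
There is a constant $C_4$ such that, under \eqref{eq:Q}, the following holds.
\begin{itemize}
\item[(i)] If $t\ge T^{2/3}$ and $\int_0^t\Lambda(\pm m)\ge C_4\eps t$, then $\Phi_\pm(t)\le\exp(-t^{2/3})$, with the same choice of sign.
\item[(ii)] If $\int_{r_0}^t\Lambda(m)\le-C_4\eps(t-r_0)$ for all $t\in[r_0,r_1]$, then $\mu_+\ge(1-\eps)\,\PP(U>0,\,X_{r_0}\le-\eps^{-4})$ on $[r_0,r_1]$.
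\end{itemize}
\end{proposition}

\begin{proof}
By reflection we only treat $U>0$. In (i) put $r_0=0$. Let $B$ be the least multiple of $B_0$ with $B\ge1/\eps$, so that $\mu\le B^{-2}$. Let $Y_j=X_{r_0+jB}$, and let $K_n$ be the number of $j<n$ with $Y_j>-L_B$. Let $M_n$ be the martingale part of $Y_n-Y_0$, whose increments are bounded by $2C_0B$. On $\{U>0\}$ we have $\Lambda_S(U,m)=\Lambda(m)+\mathcal O(\eps)$, so Lemma~\ref{lem:avg} gives
\begin{equation}\label{eq:doob}
\Bigl|Y_n-Y_0-M_n-\int_{r_0}^{r_0+nB}\Lambda(m)\Bigr|\le C'\eps nB+C'BK_n
\end{equation}
for a constant $C'$. We take $C_4=C'+4$.

\medskip\noindent\textit{Step 1: Release.}
Let $n=\lfloor t/B\rfloor$. If
\[
Y_0\ge-\eps t,\qquad M_n\ge-\eps t,\qquad C'BK_n\le\eps t,
\]
then $Y_n\ge\eps t-CB$ by \eqref{eq:doob}, and $\phi(Y_n)\le\e^{-\theta\eps t/2}$. The first condition fails with probability at most $\e^{\sqrt T-\eps t}\le\e^{-\eps t/2}$. By Azuma's inequality, the second fails with probability at most $\exp(-\eps^3t/C)$.

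For the third, fix an integer $J\ge C_3(C_0+1)$ and put $p=\e^{-C_3JB}$. For $0\le i<J$, let $K_n^i$ count the indices $j\le n-J$ with $j\equiv i\pmod J$ and $Y_j>-L_B$. Successive conditioning, with \eqref{eq:super} and with \eqref{eq:strict} for $h=JB$, gives
\[
\E\bigl[\phi(Y_n)(1-p)^{-K_n^i}\bigr]\le1 .
\]
Since $K_n\le J+\sum_iK_n^i$, it follows that
\[
\E[\phi(Y_n);C'BK_n>\eps t]\le J(1-p)^{\eps t/(C'BJ)-1}\le C\exp\bigl(-t\e^{-C/\eps}\bigr).
\]
Now $\e^{C/\eps}\le T^{1/20}\le t^{1/10}$. Adding the four contributions, we get $\Phi_+(t)\le\e\Phi_+(nB)\le C\exp(-t^{9/10})$, which proves (i).

\medskip\noindent\textit{Step 2: Retention.}
By Hoeffding's lemma, $\exp\bigl((M_n-n)/(2C_0^2B^2)\bigr)$ is a supermartingale. Given $\cF_{r_0}$, the maximal inequality shows that $M_n\le n+\eps^{-3}$ for all $n$, with probability at least $1-\e^{-1/(C\eps)}\ge1-\eps/2$. Assume this, together with $U>0$ and $Y_0\le-\eps^{-4}$. If $K_n=0$ and $r_0+nB\le r_1$, then \eqref{eq:doob} gives
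\[
Y_n\le-\eps^{-4}+\eps^{-3}+n-4\eps nB\le-\tfrac12\eps^{-4}\le-L_B,
\]
so $K_{n+1}=0$. By induction $X\le-\frac14\eps^{-4}$ on $[r_0,r_1]$, and therefore $1-S\ge1-\eps/2$ there.
\end{proof}

We record a consequence of (i) and \eqref{eq:super}. Suppose that $T^{2/3}\le t'\le\infty$ and $\Lambda(-m)\ge C_4\eps$ on $[0,t')$. Then
\begin{equation}\label{eq:left}
\Phi_-(t)\le\e\exp\bigl(-\min\{t,t'\}^{2/3}\bigr)\quad\text{for }t\ge T^{2/3},\qquad\int_0^{(t')^2}\mu_-\le\eps^2 .
\end{equation}
For the second bound, use $\mu\le\e/T$ on $[0,T^{2/3}]$ and $\min\{t,t'\}\ge\sqrt t$ afterwards.

\section{Macroscopic dynamics of a single reversal}\label{sec:reversal}

We now show that a quiet state with mean opinion $-\alpha$ evolves into a much quieter state with mean opinion close to $F(\alpha)$.

\begin{proposition}[One reversal]\label{prop:sweep}
There is a constant $C_5$ with the following property. Assume \eqref{eq:Q} and $m(0)=-\alpha$, where
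\begin{equation}\label{eq:H}
0<\alpha\le w,\qquad\Lambda(-\alpha)\le-C_5\eps,\qquad\Lambda(\alpha)\ge C_5\eps .
\end{equation}
Let $y\ge\eps^{-4}$ satisfy $\PP(U>0,X_0\le y)\ge\e^{-y}$. Then there is a time $t^*\in[T^{2/3},\e^{Cy}]$ such that $f(t^*)$ is $\exp(\sqrt{t^*})$-quiet and
\[
|m(t^*)-F(\alpha)|\le C\eps .
\]
On $[0,t^*]$, the mean opinion is within $C\eps$ of a nondecreasing function.
\end{proposition}

\begin{proof}
\textit{Step 1: The mean opinion starts to move.}
Let $t'\le\infty$ be the first time at which $|m+\alpha|=\eps$. By \eqref{eq:mean}, $t'\ge\eps T/(2\e)\ge T^{2/3}$. If $C_5$ is large, then $\Lambda(m)\le-C_4\eps$ and $\Lambda(-m)\ge C_4\eps$ on $[0,t')$. In particular \eqref{eq:left} holds. We claim that
\begin{equation}\label{eq:tprime}
t'\le\e^{Cy}.
\end{equation}
Let $r_0=C_2(2y+C_2)$; we may assume $t'>r_0$. Lemma~\ref{lem:push}(ii) gives $\PP(U>0,X_{r_0}\le-y)\ge\e^{-Cy}$. By Proposition~\ref{prop:rr}(ii), $\mu_+\ge\e^{-Cy}$ on $[r_0,t')$. On the other hand, \eqref{eq:mean} and \eqref{eq:left} give
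\[
\eps\ge m(t)+\alpha\ge\frac w2\int_0^t\mu_+-2\eps^2\qquad\text{for }t<t'.
\]
This proves \eqref{eq:tprime}.

\medskip\noindent\textit{Step 2: The stubborn minority.}
Let $L=\eps^{-4}$, let $h$ be the least multiple of $B_0$ with $h\ge C_3L$, and put $p=\eps\e^{-C_3h}$. Let $\hat t\le\infty$ be the first time in $\{0,h,2h,\ldots\}$ at which
\[
\E[\phi(X_{\hat t});\,U>0,\,X_{\hat t}\ge-L]\le\eps\,\Phi_+(\hat t).
\]
By \eqref{eq:strict}, $\Phi_+(jh)\le(1-p)^j/T$ whenever $jh\le\hat t$. Hence $\int_0^{\hat t}\mu_+\le\e h/(pT)\le\eps^2$. If $\hat t\ge t'$, we would get $\eps\le2\int_0^{t'}\mu\le4\eps^2$, which is false. So $\hat t<t'$.

Put $\omega:=\Phi_+(\hat t)\in(0,1/T]$. The same geometric decay gives $\omega\hat t\le h/(pT)\le\eps^2$. Since $\phi=1$ below $-L$, the definition of $\hat t$ and \eqref{eq:super} yield
\begin{equation}\label{eq:omega}
\PP(U>0,X_{\hat t}<-L)\ge(1-\eps)\omega,\qquad \mu_+(t)\le(1+\e\eps)\omega\quad\text{for all }t\ge\hat t .
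\end{equation}
Thus $\eps\le2\int_0^{t'}\mu\le4\eps^2+4\omega t'$, and
\begin{equation}\label{eq:tlow}
t'\ge\frac{\eps}{8\omega},\qquad (t')^2\ge\frac{\eps T^{2/3}}{8\omega}\ge\hat t+\frac{\tau_*+1}\omega .
\end{equation}
We use the slow time $\tau=\omega(t-\hat t)$. By \eqref{eq:left} and \eqref{eq:tlow}, the negative camp displaces $m$ by at most $2\eps^2$ up to $\tau=\tau_*+1$.

\medskip\noindent\textit{Step 3: The minority drags the population.}
Let $R\ge2$ be a large constant. The constants $C$ in this step and the next do not depend on $R$ or $C_5$. Once $R$ is fixed we choose $C_5$ so large that $\tau_*\ge R^2\eps$. This is possible because $\bar\Lambda(0)\le-C_5\eps$ and $\bar\Lambda'\le C$. We also assume $R\eps\le1$.

Let $\tau_1\le\tau_*-R\eps$ be maximal such that the hypothesis of Proposition~\ref{prop:rr}(ii) holds on $[\hat t,\hat t+\tau_1/\omega]$. It is positive because $\hat t<t'$. On this interval, that proposition and \eqref{eq:omega} give $\mu_+=\omega(1+\mathcal O(\eps))$. In the slow time, \eqref{eq:mean} becomes $m=-\alpha+\int_0^\tau(w-m)+\mathcal O(\eps)$. By Gronwall's lemma,
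\begin{equation}\label{eq:track}
|m-\bar m(\tau)|\le C\eps\qquad\text{for }0\le\tau\le\tau_1 .
\end{equation}
By Lemma~\ref{lem:F}, the average of $\Lambda(m)$ over the interval is then at most
\[
\bar\Lambda(\tau_1)+C\eps\le-R\eps/C+C\eps\le-2C_4\eps,
\]
if $R$ is large. By continuity and maximality, $\tau_1=\tau_*-R\eps$.

\medskip\noindent\textit{Step 4: The minority is released.}
Put $t^*:=\hat t+(\tau_*+R\eps)/\omega$. Then $\omega t^*\le2\tau_*$, and $T^{2/3}\le\eps T\le t^*\le(t')^2\le\e^{Cy}$. The upper bound in \eqref{eq:omega} extends \eqref{eq:track} to
\[
|m-\bar m(\tau)|\le CR\eps\qquad\text{for }|\tau-\tau_*|\le R\eps .
\]
Since $|m+\alpha|\le\eps$ on $[0,\hat t]$, both assertions on $m$ follow. Moreover, for large $R$,
\[
\omega\int_0^{t^*}\Lambda(m)\,\dd t\ge(\tau_*+R\eps)\bar\Lambda(\tau_*+R\eps)-C\eps\tau_*-CR^2\eps^2\ge\Bigl(\frac RC-C\Bigr)\eps\tau_*\ge C_4\eps\,\omega t^* .
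\]
Proposition~\ref{prop:rr}(i) gives $\Phi_+(t^*)\le\exp(-(t^*)^{2/3})$. By \eqref{eq:tlow}, $t'\ge\eps t^*/C\ge(t^*)^{9/10}$, so \eqref{eq:left} gives $\Phi_-(t^*)\le\e\exp(-(t^*)^{3/5})$. Hence $\Phi(t^*)\le\exp(-\sqrt{t^*})$. Finally,
\[
\E\e^{-X_{t^*}}\le\exp(\sqrt T+C_0t^*)\le\exp\bigl(\e^{\sqrt{t^*}/2}\bigr).\qedhere
\]
\end{proof}

Above the threshold the reversals come to an end, and we need to know that nothing happens afterwards.

\begin{proposition}[End of the reversals]\label{prop:end}
Assume \eqref{eq:Q}, $|m(0)|\le w/2$, $\Lambda(m(0))\ge-\eps$ and $\Lambda(-m(0))\ge\sqrt\eps$. Then $|m(t)-m(0)|\le C\eps$ for all $t$, the mean opinion converges, and $\mu(t)\to0$.
\end{proposition}

\begin{proof}
Let $R$ be a large constant, on which the constants $C$ below do not depend. Let $t'\ge T^{2/3}$ be the first time at which $|m-m(0)|=3R\eps$. For small $\eps$, \eqref{eq:left} applies, and \eqref{eq:mean} gives
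\begin{equation}\label{eq:mono}
m(t)-m(r)\ge\frac w4\int_r^t\mu_+-2\eps^2\qquad\text{for }r\le t\le t' .
\end{equation}
If $t'=\infty$, then $\mu$ is integrable. It is also Lipschitz, and all the claims follow.

Suppose that $t'<\infty$. By \eqref{eq:mono}, $m(t')=m(0)+3R\eps$. For $i=1,2$, let $r_i\ge T^{2/3}$ be the first time at which $m=m(0)+iR\eps$. Take $L=1$ and the least admissible $h$ in \eqref{eq:strict}. Since $\phi(X)\le2(1-S)$ when $X<-1$, we obtain
\[
\Phi_+(t)\le2\mu_+(t)+C\bigl(\Phi_+(t)-\Phi_+(t+h)\bigr).
\]
Integrating and using \eqref{eq:mono}, we get $\int_0^{r_1}\Phi_+\le CR\eps+C/T\le CR\eps$. By \eqref{eq:super}, $\mu_+\le CR\eps/r_1$ after time $r_1$. As $m$ grows by $R\eps$ on $[r_1,r_2]$, this forces $r_2-r_1\ge r_1/C$.

By \eqref{eq:signs} and \eqref{eq:mono}, $\Lambda(m)\ge-C\eps$ on $[0,t']$ and $\Lambda(m)\ge R\eps/C-C\eps$ on $[r_1,t']$. For large $R$ it follows that $\int_0^t\Lambda(m)\ge C_4\eps t$ for all $t\in[r_2,t']$. Proposition~\ref{prop:rr}(i) then gives $\int_{r_2}^{t'}\mu_+\le\eps^2$. Hence $R\eps=m(t')-m(r_2)\le4\eps^2$, a contradiction.
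\end{proof}

\section{Analysis of the asymptotic regimes}\label{sec:regimes}

The hypothesis $c_*>b\nu^2$ below holds, for instance, if $(a+2b)\nu^2<2bw^2$. The condition $\Lambda(\alpha_0)>0$ in (i) holds for all $\alpha_0$ close to $w$.

\begin{theorem}[Reversals and relaxation of the mean opinion]\label{thm:main}
Assume \eqref{eq:standing}, $0<\alpha_0\le w<1$ and $c_*>b\nu^2$.
\begin{itemize}
\item[(i)] \emph{(Persistent reversals.)} Let $c<c_*$ and $\Lambda(\alpha_0)>0$, and let $A\in(0,w)$ be the zero of \eqref{eq:Psi}. For every $\rho>0$ there are $\ell,\eta>0$ such that every solution with $f_0\in\mathcal D(\ell,\eta)$ satisfies
\[
\Bigl|\limsup_{t\to\infty}m(t)-A\Bigr|\le\rho,\qquad\Bigl|\liminf_{t\to\infty}m(t)+A\Bigr|\le\rho .
\]
Up to time $t$ the mean opinion crosses $[-A/2,A/2]$ exactly $\log^*t+\mathcal O(1)$ times, with a constant that may depend on $f_0$. If $f_0\in\mathcal D(0,\eta)$, the limit set of $m$ is $[-A,A]$.

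\item[(ii)] \emph{(Critical relaxation.)} Let $c=c_*$. There is $\eta>0$ such that every solution with $f_0\in\mathcal D(0,\eta)$ satisfies
\[
\lim_{t\to\infty}\ (\log^*t)\,\sup_{r\ge t}|m(r)|=\frac{3w}{1+\kappa}.
\]

\item[(iii)] \emph{(Relaxation time above the threshold.)} There is $\eta>0$ with the following property. Fix $f_0\in\mathcal D(0,\eta)$ and let $c=c_*+\delta$. For small $\delta>0$ the mean opinion has a limit $m^\infty=\mathcal O(\delta)$, and $t_{\rm rel}:=\sup\{t:|m(t)-m^\infty|\ge\delta/b\}$ satisfies
\[
\log^*t_{\rm rel}\sim\frac{\pi w}2\sqrt{\frac{3b}{(1+\kappa)\delta}}\qquad\text{as }\delta\downarrow0 .
\]
\end{itemize}
In all three cases $\mu(t)\to0$, and the Wasserstein distance $W_1(f(t),f^C_{m(t)})$ tends to zero.
\end{theorem}

\begin{proof}
\textit{Step 1: Iteration.}
Let $\eps_0$ be small and $\ell\le\eps_0$. Put
\[
\eps_n=\max\{\ell,2^{-n}\eps_0\},\qquad T_0=\exp(\eps_0^{-5}),\qquad t_0=0 .
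\]
Since $\E\e^{-X_0}\le\eta$, Jensen's inequality gives $\Phi(0)\le\e^{\theta\bar x}\eta^\theta$. We choose $\eta$ so small that $f_0$ is $T_0$-quiet. We then choose $y_0\ge\eps_0^{-4}$, depending on $f_0$, with $\PP(\pm U>0,X_0\le y_0)\ge\e^{-y_0}$ for both signs.

Suppose that $f(t_n)$ is $T_n$-quiet with $T_n\ge\exp(\eps_n^{-5})$, and that $\alpha_n:=(-1)^{n+1}m(t_n)$ satisfies \eqref{eq:H} with $\eps=\eps_n$. Shift time by $t_n$, reflect if $n$ is odd, and apply Proposition~\ref{prop:sweep} with $y=y_0+C_0t_n$. This value is admissible because $|\dot X|\le C_0$ and because $t_n\ge T_{n-1}^{2/3}\ge\eps_n^{-4}$ for $n\ge1$. Call the resulting time $t_n^*$, and set $t_{n+1}=t_n+t_n^*$ and $T_{n+1}=\exp(\sqrt{t_n^*})$. Then $T_{n+1}\ge\exp(T_n^{1/3})\ge\exp(\eps_{n+1}^{-5})$, and
\begin{equation}\label{eq:rec}
|\alpha_{n+1}-F(\alpha_n)|\le C_6\eps_n .
\end{equation}
In particular $\alpha_{n+1}\le w$. The construction continues as long as \eqref{eq:H} holds. On $[t_n,t_{n+1}]$ the function $(-1)^nm$ goes from $-\alpha_n$ to $\alpha_{n+1}$, and it is monotone up to an error $C\eps_n$.

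We have $t_{n+1}^*\ge\exp(\frac23\sqrt{t_n^*})$, so $z_n=(t_n^*)^{1/3}$ satisfies $z_{n+1}\ge\e^{z_n}$. We also have $t_{n+1}\le t_n+\exp(C(y_0+t_n))$, so $z_n'=(t_n+y_0)^2$ satisfies $z'_{n+1}\le\e^{z_n'}$. Therefore
\begin{equation}\label{eq:tower}
\log^*t_n=n+\mathcal O(1),
\end{equation}
where the constant depends only on $y_0$.

\medskip\noindent\textit{Step 2: The case $\delta<0$.}
For $\alpha\in[0,w]$ we have $\Lambda(-\alpha)\le\delta<0$ and $F(\alpha)\ge F(0)>0$, with $\Lambda(F(0))>0$. Since also $\Lambda(\alpha_0)>0$, \eqref{eq:rec} shows that \eqref{eq:H} holds for every $n$ if $\eps_0$ is small. Let $\bar\alpha$ be the upper or the lower limit of $\alpha_n$. As $F$ is continuous and increasing, $|\bar\alpha-F(\bar\alpha)|\le C_6\ell$. The only fixed point of $F$ is $A$. Hence $\bar\alpha=A$ if $\ell=0$, and $\bar\alpha$ is arbitrarily close to $A$ if $\ell$ is small. For small $\ell$ and large $n$, each interval $[t_n,t_{n+1}]$ contains exactly one crossing of $[-A/2,A/2]$. Together with \eqref{eq:tower}, this proves (i).

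\medskip\noindent\textit{Step 3: Small amplitudes.}
From now on $\ell=0$ and $\delta\ge0$ is small. Put
\[
q(\alpha):=\frac{\delta}{bw}+\frac{(1+\kappa)\alpha^2}{3w}.
\]
Let $\alpha>0$ be small with $\alpha\ge\delta^{2/3}$, so that $q(\alpha)=\mathcal O(\alpha^{3/2})$. By \eqref{eq:Psi}, $\Psi(\alpha)=2b\alpha q(\alpha)(1+\mathcal O(\alpha^2))$. On $[\alpha-2q(\alpha),\alpha]$ we have
\[
\frac{\Lambda(m)}{w-m}=2bm+\mathcal O(\delta+m^2)=2b\alpha\bigl(1+\mathcal O(\sqrt\alpha)\bigr).
\]
By \eqref{eq:F}, $F(\alpha)$ is the point from which the integral of this function up to $\alpha$ equals $\Psi(\alpha)$. Thus
\begin{equation}\label{eq:exp}
\alpha-F(\alpha)=q(\alpha)\bigl(1+\mathcal O(\sqrt\alpha)\bigr).
\end{equation}
So there is a small $\alpha_\flat\in(0,\alpha_0]$, independent of $\delta$, such that $F(\alpha)\ge\frac78\min\{\alpha,\alpha_\flat\}$ for all positive $\alpha\in[\delta^{2/3},w]$. For these $\alpha$, \eqref{eq:signs} also gives $\pm\Lambda(\pm\alpha)\ge bw\alpha/2$.

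Fix a small $\eps_0\le\min\{\alpha_\flat^2,\ \alpha_\flat/(8C_6),\ bw\alpha_\flat/(2C_5)\}$, independent of $\delta$. Let $N\le\infty$ be the first index with $\alpha_N<\delta^{2/3}$. By induction from \eqref{eq:rec}, condition \eqref{eq:H} holds for $n<N$, and
\begin{equation}\label{eq:lower}
\alpha_n\ge(3/4)^n\alpha_\flat\qquad\text{for }n\le N .
\end{equation}
It follows that $\eps_n\le(8/9)^n\alpha_n^2$. Hence, for $n<N$ and $\alpha_n\le\alpha_\flat$,
\begin{equation}\label{eq:step}
\alpha_n-\alpha_{n+1}=q(\alpha_n)\bigl(1+\mathcal O(\sqrt{\alpha_n}+(8/9)^n)\bigr).
\end{equation}
Let $F_0$ be the map $F$ for $\delta=0$. Define $\alpha_0'=\alpha_0$ and $\alpha'_{n+1}=F_0(\alpha_n')+C_6\eps_n$. This sequence stays in $(0,w]$ and does not depend on $\delta$. It tends to $0$, because a positive upper limit would be a fixed point of $F_0$. Since $F\le F_0$, we have $\alpha_n\le\alpha_n'$ for $n\le N$.

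\medskip\noindent\textit{Step 4: The case $\delta=0$.}
Here $N=\infty$ and $\alpha_n\to0$. By \eqref{eq:step}, $1/\alpha_{n+1}-1/\alpha_n\to(1+\kappa)/(3w)$, so $n\alpha_n\to3w/(1+\kappa)$. For $t\in[t_n,t_{n+1}]$,
\[
\alpha_{n+1}\le\sup_{r\ge t}|m(r)|\le\sup_{j\ge n}\alpha_j+C\eps_n .
\]
With \eqref{eq:tower}, this proves (ii).

\medskip\noindent\textit{Step 5: The case $\delta\downarrow0$.}
Define
\[
P(\alpha):=\int_0^\alpha\frac{\dd z}{q(z)}=w\sqrt{\frac{3b}{(1+\kappa)\delta}}\,\arctan\Bigl(\alpha\sqrt{\frac{b(1+\kappa)}{3\delta}}\Bigr).
\]
Given a small $\rho>0$, choose $n_\rho$ such that $\alpha_n'\le\rho$ and $(8/9)^n\le\rho$ for $n\ge n_\rho$. By \eqref{eq:lower}, $N>n_\rho$ for small $\delta$, and $P(\alpha_{n_\rho})\sim P(\infty)$ as $\delta\downarrow0$. Since $q'(\alpha)=\mathcal O(\alpha)$, \eqref{eq:step} gives
\[
P(\alpha_n)-P(\alpha_{n+1})=1+\mathcal O(\sqrt\rho)\qquad\text{for }n_\rho\le n<N .
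\]
Thus $N$ is finite, and $0\le P(\alpha_N)\le bw\delta^{-1/3}$. Summing, and letting first $\delta$ and then $\rho$ tend to $0$, we obtain $N\sim P(\infty)$. In particular $\eps_n\le\delta^3$ for $n\ge N-1$.

Now let $0<\alpha\le\delta^{2/3}$ with $\Lambda(-\alpha)<0$. Then $\delta\le C\alpha$, so the integrand in \eqref{eq:F} is at most $C\alpha$ on $[-\alpha,\alpha]$. Since $\Psi(\alpha)\ge2\delta\alpha/w$, we get $\alpha-F(\alpha)\ge\delta/C$. By \eqref{eq:rec}, condition \eqref{eq:H} therefore first fails at an index $N'$ with $N\le N'\le N+C\delta^{-1/3}$, and $\alpha_{N'}<\delta^{2/3}$.

We claim that $\Lambda(-|\alpha_{N'}|)\ge-C\delta^3$ and $|\alpha_{N'}|\le C\delta$. If $\alpha_{N'}\le0$, both bounds follow from $\Lambda(F(\alpha_{N'-1}))>0$, \eqref{eq:rec} and \eqref{eq:signs}. If $\alpha_{N'}>0$, then $\Lambda(\alpha_{N'})\ge\delta$. So it is the middle condition of \eqref{eq:H} that fails, and the bounds follow again.

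After a reflection we may assume $m(t_{N'})\le0$, so that $\Lambda(-m(t_{N'}))\ge\delta$. Proposition~\ref{prop:end} applies from time $t_{N'}$ with $\eps=\delta^2$. Hence $m^\infty$ exists, $|m^\infty|\le C\delta$, and $|m(t)-m^\infty|\le C\delta^2$ for $t\ge t_{N'}$. On the other hand $|m(t_{N-1})|\ge\delta^{2/3}$. Therefore $t_{N-1}\le t_{\rm rel}\le t_{N'}$ for small $\delta$. By \eqref{eq:tower}, $\log^*t_{\rm rel}\sim P(\infty)$, which is (iii).

\medskip\noindent\textit{Step 6: Approach to pure compromise.}
In (i) and (ii) we have $\mu\le\e/T_n$ after time $t_n$. In (iii), $\mu\to0$ by Proposition~\ref{prop:end}. Take $t=0$ and $\lambda=m(r)$ in \eqref{eq:contract}. Then $(\widetilde V_r,1,U)$ has law $f^C_{m(r)}$, and $\E|\lambda_z-m(r)|\le2\mu(z)+2\int_z^r\mu$. Hence $\E|V_r-\widetilde V_r|+\E[1-S_r]\to0$.
\end{proof}

\begin{remark}[Explicit amplitude]
For $D=\sqrt{1-v^2}$ the integral \eqref{eq:Psi} is elementary, and $A$ is the positive solution of the Curie--Weiss equation
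\[
\frac Aw=\tanh\Bigl(\beta\,\frac Aw\Bigr),\qquad\beta=\frac{b(1+\kappa)w^2}{b(1+\kappa)w^2+c-c_*}.
\]
The payoffs of Test~6, Case~B, in \cite{APR} are $a=b=1$, $c=0.5$ and $c'=0.05$, so that $c_*=w^2+Q(0)$. With these payoffs, $0<\nu\le1/4$ and either diffusion coefficient, part (i) applies to every $w\in[1/\sqrt2,1)$. For $D=\sqrt{1-v^2}$, $\nu=1/4$ and $w=0.8$ one finds $A\approx0.63$. The initial data of that test differ from ours, so its outcome is not in conflict with the theorem.
\end{remark}

\begin{remark}[Data far from compromise]
Let $b\nu^2<c<c_*$. Suppose that the convictions are $\pm w$, both with positive mass, that $|m(0)|\le w$, and that $0<s<1$ initially. Then, without any smallness assumption, $\mu\to0$ implies that $m$ has no limit. Indeed, suppose by reflection that $m\to-\alpha\le0$, so that $\Lambda(-\alpha)\le\delta<0$. Fix a small $\eps$, and shift time so that $\mu\le\eps^3$ and $|m+\alpha|\le\eps$ throughout. Lemma~\ref{lem:push}(ii) gives $\PP(U>0,X_{r_0}\le-\eps^{-4})>0$ for some $r_0$. The proof of Proposition~\ref{prop:rr}(ii) used quietness only through $\mu\le B^{-2}$. It therefore yields $\liminf\mu_+>0$, a contradiction.
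\end{remark}

\section{Conclusions}\label{sec:conclusions}

With the quadratic payoffs of \cite{APR}, convergence of the strategies to pure compromise does not imply convergence of the opinions. For two narrow camps of convictions, and under the assumptions of Theorem~\ref{thm:main}, the mean opinion is governed by stubborn minorities of vanishing mass. It may oscillate forever. For exactly two convictions it may also converge at the rate $1/\log^*t$, or settle only after a time that no tower of fixed height in $1/\delta$ can bound. Between the $n$-th reversal and the next, the solution is nearly stationary for a time that is a tower of height $n+\mathcal O(1)$. Apparent stationarity over a long simulation is therefore not evidence that the kinetic equation has reached its limit.

Three questions remain open. For convictions spread over an interval, the driving minority should be selected by a large-deviation problem, and minorities on both sides may balance in a segregated state. The smallness constant $\eta$ depends on the noise and on the ratio of the time scales, and we have not studied its behavior in the singular limits. Finally, a finite population cannot contain a fraction smaller than one agent, and it would be interesting to determine how many reversals the particle system reproduces.

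\end{document}
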